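# Shaped Homomorphisms and Model Minimization in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A homomorphism lets one read the optimal values of a Markov decision process (MDP) from a smaller model, but it can merge only states of equal value. We weaken the definition of Ravindran and Barto by asking that its equations, for transitions as well as rewards, hold only up to potential-based shaping. Optimal values then transfer through an affine map, and optimal policies still lift. We show that the weaker condition is also necessary for such a transfer, if the transfer is to survive rescaling the reward and adding bonuses to the merged states. Our main result is that every finite discounted MDP has a canonical smallest image of this kind, which can be computed in polynomial time. There are arbitrarily large MDPs that no homomorphism reduces, even after reward shaping, and whose smallest image has two states.

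## 1 Introduction

Model minimization replaces an MDP by a smaller one that poses the same decision problem. Ravindran and Barto [15] base it on maps that preserve rewards and block transition probabilities. Their optimal value equivalence theorem says that such a map preserves optimal values. It follows that optimal policies lift, and a smallest image can be found by refining partitions.

Preserving values is more than one needs. Consider a machine that is either charged or empty, and that at each step can be run or recharged. Suppose that it also has a counter, which perturbs the probability of being charged at the next step. The perturbation is $\psi(z)-\gamma\psi(z^+)$, where $z$ and $z^+$ are the old and new readings and $\gamma$ is the discount factor. Every state may now have a different optimal value, and then no homomorphism merges any two states. Yet the discounted perturbations telescope, and the counter affects no decision. The optimal values are an affine function of those of the two-state machine, whatever the reward for being charged.

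We study the maps that capture this kind of redundancy, which we call *shaped homomorphisms*. Extending optimal value equivalence to them is easy. Minimization is harder. The definition involves unknown potentials, so two states cannot be separated merely because their rewards or transition probabilities differ. Nor is it clear that two reductions of one MDP have a common further reduction. We prove the following.

* A partition into $k$ blocks comes from a shaped homomorphism exactly when the associated optimal value functions, apart from an offset, vary in only $k$ dimensions. No smaller dimension is possible. The values are then mixtures of the optimal values of a $k$-state MDP with the same discount factor (Theorems 3 and 4).
* There is a unique coarsest such partition. Its quotient is an image of every other image, and it can be computed in polynomial time (Theorem 5).

The method is to compare actions by their effect on the least time that can be spent in each block, in place of their probability of entering it.

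Section 2 fixes notation and Section 3 reviews earlier work. Section 4 contains the main results, and Section 5 applies them to symmetries. Section 6 works out the example above. Sections 7 and 8 treat variants and limitations.

## 2 Basics and Notation

### 2.1 Markov Decision Processes

An MDP is a tuple $\mathcal M=\langle S,A,\Psi,P,R\rangle$ with finite sets of states $S$, actions $A$ and admissible pairs $\Psi\subseteq S\times A$, transition probabilities $P(s,a,t)$, and reward $R\in\mathbb R^\Psi$. Each state $s$ has a nonempty set $A_s$ of admissible actions. All MDPs share a discount factor $0<\gamma<1$. Primes mark the objects of a second MDP $\mathcal M'$.

We regard a function on $S$ also as a function on $\Psi$ that ignores the action. For $v\in\mathbb R^S$ and $y\in\mathbb R^\Psi$, put
$$Pv(s,a)=\sum_t P(s,a,t)v(t),\qquad Dv=v-\gamma Pv,\qquad (\max y)(s)=\max_{a\in A_s}y(s,a).$$
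Up to sign, $Dv$ is the shaping reward with potential $v$ [11]. Note that $D1=1-\gamma$.

We use the following standard facts [14]. For a reward $\rho\in\mathbb R^\Psi$ and a stochastic policy $\pi$, the value function $V^\pi[\rho]$ is the unique $v$ with $\sum_a\pi(s,a)(\rho-Dv)(s,a)=0$ for all $s$. The optimal value function $V^\star[\rho]$ is the unique $v$ with $\max(\rho-Dv)=0$. It is continuous and positively homogeneous in $\rho$. The *optimal advantage* $Q^\star-V^\star$ is
$$\Delta^\star[\rho]=\rho-DV^\star[\rho]\le 0 .$$
A policy is optimal if and only if $\sum_a\pi(s,a)\Delta^\star[\rho](s,a)=0$ for all $s$.

We also need a comparison principle:
$$Dv\ge0\quad\Longrightarrow\quad v(s)\ge Dv(s,a)\ge 0\ \text{ for all }(s,a)\in\Psi. \tag{1}$$
At a state $s$ where $v$ is least, $(1-\gamma)v(s)\ge Dv(s,a)\ge0$. Thus $v\ge0$, and $v=Dv+\gamma Pv\ge Dv$. In particular, $D$ is injective.

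### 2.2 Partitions, polytopes and maps

Our partitions are partitions of $S$. We write $1_C$ for the indicator of $C\subseteq S$, and $\mathbb R^F$ for the space of functions that are constant on each block of a partition $F$. We say that $F$ *refines* $G$, or that $G$ is *coarser* than $F$, if each block of $G$ is a union of blocks of $F$.

A closed convex set $K$ is determined by its support function $x\mapsto\sup_{z\in K}\langle x,z\rangle$. Linear programs with rational data are solvable in polynomial time [16], and so are discounted MDPs, through their linear programming formulation [14]. Finally, we use Brouwer's invariance of domain theorem: a continuous injection from $\mathbb R^k$ to $\mathbb R^k$ has an open image [5].

## 3 Related Work

Minimization by partition refinement was brought to MDPs by Dean, Givan and Greig [3, 4]. Ravindran and Barto [15] added state-dependent recoding of actions, and our Theorems 1–6 parallel their six theorems. Their framework has since been related to lax bisimulation [19] and extended to continuous spaces [12]. Matching an action with a mixture of actions is due to Segala and Lynch [17]. Cattani and Segala [2] decide the resulting bisimulation by comparing convex hulls, a device that we borrow. In the exact forms of these reductions, merged states have equal optimal values.

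The closest antecedent of our definition is due to Batra [1]. He proves that two kernels on the same labelled states and actions have the same optimal actions for every reward exactly when their operators $D$ differ by an invertible change of coordinates. His result gives the bijective case of Theorems 1 and 2, and our proofs of those two theorems follow his. Liu and Li [7] use a more general linear identity, of the form (5) below, to certify maps between the occupancy measures of MDPs of equal size. They leave the search for such maps open. These works do not give a minimization theory. Our contribution is the characterization, uniqueness and computation in Theorems 3–5, with their variants in Section 7.

Other generalizations include soft homomorphisms [18] and linear models on invariant subspaces [13]. Zhao et al. [20] obtain optimal policy equivalence from an encoding whose row space contains all the transition vectors. Section 6 separates our reduction from the last two. Aggregations defined by $Q^\star$ or by an optimal policy [6, 8] are tied to a single reward. They can be coarser or finer than ours.

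The coordinates of Section 4.1 adapt an idea from linear complementarity, the canonical form of a hidden Minkowski matrix studied by Morris and Lawrence [10] and Morris [9]. Their setting corresponds to the partition into single states.

## 4 Shaped homomorphisms and model minimization

**Definition:** A *map* $h=\langle f,\{g_s\}\rangle$ from $\mathcal M$ to $\mathcal M'$ consists of a surjection $f:S\to S'$ and, for each $(s,a)\in\Psi$, a probability distribution $g_s(a,\cdot)$ on $A'_{f(s)}$. For every $s$, each $a'\in A'_{f(s)}$ must have a *representative*, that is, an $a\in A_s$ with $g_s(a,a')=1$. The map is *pure* if all these distributions are point masses. Its *state partition* consists of the fibres of $f$.

A map pulls a function $y\in\mathbb R^{\Psi'}$ back to
$$Hy(s,a)=\sum_{a'}g_s(a,a')\,y(f(s),a').$$
Because representatives exist,
$$\max(Hy)=(\max y)\circ f. \tag{2}$$
For the same reason, if $y$ is vector-valued, the points $Hy(s,\cdot)$ and the points $y(f(s),\cdot)$ have the same convex hull.

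**Definition:** A map $h$ is a *shaped homomorphism* if there are potentials $\psi_j\in\mathbb R^S$, for $j\in S'$, and $\varphi\in\mathbb R^S$ such that
$$P1_{f^{-1}(j)}=HP'1_j+D\psi_j\quad\text{for all }j\in S', \tag{3}$$
$$R=HR'+D\varphi. \tag{4}$$
We then call $\mathcal M'$ a *shaped image* of $\mathcal M$.

The homomorphisms of [15] are the pure ones with all potentials zero. We call them *ordinary*.

Define a linear map $L:\mathbb R^{S'}\to\mathbb R^S$ by $L1_j=1_{f^{-1}(j)}+\gamma\psi_j$. Since
$$DL1_j-HD'1_j=\gamma\,\big(HP'1_j+D\psi_j-P1_{f^{-1}(j)}\big),$$
condition (3) is equivalent to
$$DL=HD'. \tag{5}$$
It follows that shaped homomorphisms compose, with $H=H_1H_2$, $L=L_1L_2$ and $\varphi=\varphi_1+L_1\varphi_2$.

**Theorem 1:** (*Optimal value equivalence*) Let $h$ be a shaped homomorphism from $\mathcal M$ to $\mathcal M'$. For $\lambda\in\mathbb R$ and $r\in\mathbb R^{\Psi'}$, put $\rho=\lambda R+Hr$ and $\rho'=\lambda R'+r$. Then
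$$V^\star[\rho]=\lambda\varphi+LV'^\star[\rho'],\qquad \Delta^\star[\rho]=H\Delta'^\star[\rho'].$$

**Proof:** By (4) and (5), every $v'\in\mathbb R^{S'}$ satisfies
$$\rho-D(\lambda\varphi+Lv')=H(\rho'-D'v'). \tag{6}$$
Take $v'=V'^\star[\rho']$. By (2), the right side has maximum zero at every state. This proves the first claim, and (6) is then the second. □

For an ordinary homomorphism, the two identities add up to $Q^\star=Q'^\star\circ h$, which is Theorem 1 of [15].

**Definition:** A policy $\pi$ of $\mathcal M$ is a *lift* of a policy $\pi'$ of $\mathcal M'$ if $\sum_a\pi(s,a)g_s(a,a')=\pi'(f(s),a')$ for all $s$ and $a'\in A'_{f(s)}$.

Playing representatives always gives a lift.

**Theorem 2:** In the setting of Theorem 1, let $\pi$ be a lift of $\pi'$. Then $V^\pi[\rho]=\lambda\varphi+LV'^{\pi'}[\rho']$, and $\pi$ is optimal for $\rho$ if and only if $\pi'$ is optimal for $\rho'$.

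Conversely, let $h$ be a pure map. Suppose that, for every $r$, all lifts of optimal policies for $R'+r$ are optimal for $R+Hr$. Then $h$ is a shaped homomorphism.

**Proof:** The $\pi$-average of $Hy$ at $s$ is the $\pi'$-average of $y$ at $f(s)$. Apply this to (6) with $v'=V'^{\pi'}[\rho']$ for the first claim, and to $y=\Delta'^\star[\rho']$ for the second.

For the converse, take $r=D'v'-R'$. Every policy is optimal for $R'+r=D'v'$. The uniform policy has a lift that gives positive probability to every action, so $\Delta^\star[R+Hr]=0$. Hence $R-HR'+HD'v'$ lies in the range of $D$. The choice $v'=0$ gives (4), and the choices $v'=1_j$ then give (5). □

### 4.1 Shaped Homomorphisms and Partitions

We now describe the state partitions of shaped homomorphisms without reference to an image or to potentials.

**Definition:** The *least occupancy* of $C\subseteq S$ is $m_C=-V^\star[-1_C]$. For a partition $F$, let $\mathcal V_F$ be the span of $\{m_C: C\in F\}$.

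Thus $m_C(s)$ is the least expected discounted time that a policy started at $s$ can spend in $C$. It satisfies
$$m_C\ge1_C,\qquad \max Dm_C=1_C. \tag{7}$$
In particular, $Dm_C(s,a)\le0$ whenever $s\notin C$.

**Lemma 1:** For any partition $F$, the functions $m_C$, $C\in F$, are linearly independent. If $\sum_C c_Cm_C=1$, then every $c_C$ is positive.

**Proof:** Suppose that $\sum_C x_Cm_C=0$ with some $x_C>0$, and put
$$u=\sum_{x_C>0}x_Cm_C=\sum_{x_C<0}|x_C|\,m_C .$$
By (7), the first expression gives $Du\le0$ on the blocks with $x_C\le0$. The second gives $Du\le0$ on the other blocks. So $u\le0$ by (1). But $u$ is positive on a block with $x_C>0$, a contradiction.

For the second claim, put
$$u=\sum_{c_C>0}c_Cm_C=1+\sum_{c_C<0}|c_C|\,m_C\ \ge 1.$$
As before, $Du\le0$ on the blocks with $c_C\le0$, and $Du\le1-\gamma$ on the others. Hence $D(1-u)\ge0$ everywhere, and $D(1-u)\ge1-\gamma$ on any block with $c_C\le0$. On such a block (1) gives $u<1$. So there is no such block. □

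**Lemma 2:** Let $F$ have $k$ blocks, let $\rho\in\mathbb R^\Psi$, and let $X\subseteq\mathbb R^S$ be an affine subspace of dimension $k$. Then $V^\star[\rho+u]\in X$ for all $u\in\mathbb R^F$ if and only if $\max(\rho-Dv)\in\mathbb R^F$ for all $v\in X$.

**Proof:** The map $\Theta(u)=V^\star[\rho+u]$ is a homeomorphism of $\mathbb R^S$, with inverse $v\mapsto-\max(\rho-Dv)$. The two conditions say that $\Theta(\mathbb R^F)\subseteq X$ and that $\Theta^{-1}(X)\subseteq\mathbb R^F$.

Suppose that a homeomorphism of $\mathbb R^S$ takes one $k$-dimensional affine subspace into another. The image is closed. By invariance of domain it is also relatively open, so it is the whole of the second subspace. Each condition is therefore equivalent to $\Theta(\mathbb R^F)=X$. □

**Definition:** The *signature* of $(s,a)$ with respect to $F$ is the vector
$$\sigma_F(s,a)=\Big(\Delta^\star[R](s,a),\ \big(Dm_C(s,a)\big)_{C\in F}\Big).$$
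Let $K_F(s)$ be the convex hull of $\{\sigma_F(s,a):a\in A_s\}$. The partition $F$ is *stable* if $K_F(s)=K_F(t)$ whenever $s$ and $t$ share a block.

The support function of $K_F(s)$ at $(\lambda,x)$ is
$$\max(\lambda R-Dv)(s),\qquad\text{where } v=\lambda V^\star[R]-\sum_{C\in F}x_Cm_C. \tag{8}$$

**Theorem 3:** A partition $F$ with $k$ blocks is stable if and only if there are $\varphi\in\mathbb R^S$ and a linear subspace $\mathcal V$ of dimension at most $k$ such that
$$V^\star[\lambda R+u]\in\lambda\varphi+\mathcal V\qquad\text{for all }\lambda\in\mathbb R,\ u\in\mathbb R^F. \tag{9}$$
In that case $\mathcal V=\mathcal V_F$, its dimension is exactly $k$, and one may take $\varphi=V^\star[R]$. The state partition of every shaped homomorphism is stable.

**Proof:** Suppose that (9) holds. Taking $\lambda=0$ and $u=-1_C$ shows that $m_C\in\mathcal V$. By Lemma 1, $\mathcal V=\mathcal V_F$ and its dimension is $k$. Taking $\lambda=1$ and $u=0$ shows that $\varphi$ may be replaced by $V^\star[R]$.

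It remains to compare stability with (9) for this choice of $\varphi$ and $\mathcal V$. For each $\lambda$, apply Lemma 2 with $\rho=\lambda R$ and $X=\lambda V^\star[R]+\mathcal V_F$. It shows that (9) holds if and only if (8) is constant on blocks for every $(\lambda,x)$. This is stability.

For a shaped homomorphism, Theorem 1 gives (9) with $\mathcal V$ the range of $L$. □

Condition (9) mentions no reduced model and no correspondence between actions. We show next that it yields both.

Let $F$ be stable. Since $V^\star[1-\gamma]=1$, (9) gives $1\in\mathcal V_F$. By Lemma 1, there are unique numbers $c_B>0$ with $\sum_{B\in F}c_Bm_B=1$.

**Definition:** The *quotient* $\mathcal M/F$ has the blocks of $F$ as its states. The actions at a block $C$ are the vertices $z=(z_0,(z_B)_{B\in F})$ of the common polytope $K_F(s)$, $s\in C$. Its rewards and transitions are
$$R'(C,z)=z_0,\qquad P'(C,z,B)=\frac{\delta_{CB}-c_Bz_B}{\gamma}, \tag{10}$$
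where $\delta_{CB}$ is $1$ if $C=B$ and $0$ otherwise.

**Theorem 4:** If $F$ is stable, then $\mathcal M/F$ is an MDP. There is a shaped homomorphism from $\mathcal M$ to $\mathcal M/F$ with state partition $F$, for which $\varphi=V^\star[R]$ and $L$ is a stochastic matrix.

**Proof:** Put $\ell_B=c_Bm_B$. These functions are nonnegative and sum to $1$, so they are the columns of a stochastic matrix $L$.

An action $z$ at $C$ equals $\sigma_F(s,a)$ for some $s\in C$ and $a\in A_s$. Hence $c_Bz_B=D\ell_B(s,a)$. For $B\ne C$ this is at most $0$, by (7). For $B=C$ it is at most $\ell_C(s)\le1$. Thus $P'\ge0$. Moreover $\sum_Bc_Bz_B=D1=1-\gamma$, so the probabilities in (10) sum to $1$.

Let $f(s)$ be the block of $s$. Let $g_s(a,\cdot)$ express $\sigma_F(s,a)$ as a convex combination of the vertices of $K_F(s)$. Each vertex is the signature of an action at $s$, and that action is a representative. By (10), $D'1_B(C,z)=c_Bz_B$. Therefore $HD'1_B=D\ell_B$, which is (5). Finally $HR'=\Delta^\star[R]=R-DV^\star[R]$, which is (4). □

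**Corollary:** The following are equivalent for a partition $F$: it is stable; it satisfies (9); it is the state partition of a shaped homomorphism.

This is the sense in which the hypothesis of Theorem 1 cannot be weakened. Suppose that some method recovers the optimal values for all the rewards $\lambda R+u$ as a fixed linear function of $\lambda$ and $k$ further numbers. Then, however those numbers are computed, $F$ comes from a shaped homomorphism.

### 4.2 Partitions and minimal images

Least occupancy is not additive: in general $m_{B\cup C}\ne m_B+m_C$. So signatures for a coarse partition need not be linear functions of signatures for a finer one. They are when the finer partition is stable, and this is what makes refinement possible.

**Lemma 3:** If $F$ is stable and refines $G$, then $K_G$ is constant on each block of $F$.

**Proof:** For $B\in G$ we have $-1_B\in\mathbb R^F$, so (9) gives $m_B\in\mathcal V_F$. Hence there is a single linear map $\Lambda$ with $\sigma_G(s,a)=\Lambda\sigma_F(s,a)$ for all $(s,a)$. It follows that $K_G(s)=\Lambda K_F(s)$. □

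**Lemma 4:** Let $h$ be a shaped homomorphism from $\mathcal M$ to $\mathcal M'$. Let $F'$ be any partition of $S'$, and let $F$ be its preimage under $f$. Then $\sigma_F=H\sigma'_{F'}$ and $K_F(s)=K'_{F'}(f(s))$.

**Proof:** Theorem 1 gives $\Delta^\star[R]=H\Delta'^\star[R']$. With $\lambda=0$ and $r=-1_{C'}$, it gives $m_{f^{-1}(C')}=Lm'_{C'}$. By (5), $Dm_{f^{-1}(C')}=HD'm'_{C'}$. This proves the first identity, and the second follows by taking convex hulls. □

The minimization algorithm starts from a partition $G$. One takes $G=\{S\}$ unless some states must be kept apart.

1. Compute $\Delta^\star[R]$, and set $G_0=G$.
2. Given $G_i$, compute $m_C$ for each block not seen before. Form $G_{i+1}$ by splitting each block of $G_i$ according to the polytope $K_{G_i}(s)$.
3. When $G_{i+1}=G_i$, return this partition $G^\star$ and the quotient $\mathcal M/G^\star$.

**Definition:** The *minimal shaped image* $\mathcal M_{\min}$ is the quotient returned when $G=\{S\}$.

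**Theorem 5:** (*Minimization*) Let $\mathcal M$ be any MDP and $G$ any partition.

1. $G^\star$ is a stable refinement of $G$, and every stable refinement of $G$ refines $G^\star$.
2. If $\mathcal M'$ is a shaped image of $\mathcal M$, then $\mathcal M'_{\min}$ and $\mathcal M_{\min}$ are the same up to relabelling. Hence $\mathcal M_{\min}$ is a shaped image of $\mathcal M'$, with no more states and no more admissible pairs than $\mathcal M'$.
3. If $G^\star$ has $k$ blocks, the algorithm solves at most $2k-1$ MDPs, all with the dynamics of $\mathcal M$. For rational $P$, $R$ and $\gamma$, it runs in time polynomial in their encoding length.

**Proof:** (1) Every round but the last increases the number of blocks, so the algorithm stops. The stopping condition is stability. Let $F$ be a stable refinement of $G$. If $F$ refines $G_i$, then Lemma 3 shows that the next round splits no block of $F$. By induction, $F$ refines $G^\star$.

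(2) Run the algorithm on both MDPs from their one-block partitions. By Lemma 4 and induction, $G_i$ is the preimage of $G'_i$, and $K_{G_i}(s)=K'_{G'_i}(f(s))$. The two runs therefore stop together, with the same polytopes on corresponding blocks.

These polytopes determine the quotient. Indeed, $D$ is injective and the $m_B$ are independent, so $c$ is the only vector with $\sum_Bc_Bz_B=1-\gamma$ for all $z$ in all the polytopes. Thus the two quotients agree, and Theorem 4 maps $\mathcal M'$ onto them. A map cannot increase the number of states or of pairs, because $f$ is onto and distinct actions have distinct representatives.

(3) The blocks that ever occur form a forest under inclusion. It has $|G|$ roots and $k$ leaves, and each inner node has at least two children. So there are at most $2k-|G|$ such blocks. Each costs one MDP solution, except that $m_S=1/(1-\gamma)$ is free when $G=\{S\}$. One more solution gives $\Delta^\star[R]$, for a total of at most $2k-1$.

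Each of these MDPs has the original $P$ and $\gamma$, and reward $R$ or $-1_C$. All signatures therefore have polynomial encoding length, with no growth from round to round. A linear program decides whether a signature is a convex combination of the other distinct signatures at its state. This yields the vertices of each polytope, and polytopes are compared by their vertex sets. There are at most $k$ rounds. Finally, $c$ solves a linear system, and each $g_s(a,\cdot)$ solves a linear program. □

**Corollary:** Whether two MDPs with rational data have a common shaped image can be decided in polynomial time.

**Proof:** Keep the blocks ordered during the algorithm, first by the order of their parents and then lexicographically by their sorted vertex lists. The output is then a labelled MDP. The induction in part 2 preserves this order, so an MDP and each of its shaped images give identical outputs. Two MDPs thus have a common shaped image exactly when their outputs are identical. □

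## 5 Automorphisms and Symmetries

**Definition:** A *shaped automorphism* is a pure shaped homomorphism from $\mathcal M$ to itself that permutes $\Psi$.

These permutations are closed under composition, so they form a finite group. It contains the symmetry group of [15]. Unlike that group, it is unchanged when the reward is shaped by an arbitrary potential.

**Theorem 6:** Let $\mathcal G$ be a group of shaped automorphisms, and let $F$ be the partition of $S$ into orbits. Then $F$ is stable. The number of admissible pairs of $\mathcal M/F$ is at most the number of orbits of $\mathcal G$ on $\Psi$.

**Proof:** Each $h\in\mathcal G$ maps every block of $F$ onto itself. Lemma 4, with $\mathcal M'=\mathcal M$ and $F'=F$, gives $K_F(s)=K_F(f(s))$ and $\sigma_F=\sigma_F\circ h$. The first identity gives stability. By the second, each orbit of pairs supplies at most one pair of the quotient. □

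By Theorem 5, the algorithm merges all states related by such symmetries, without finding the group.

## 6 An Example

We return to the machine of Section 1. Fix $n\ge2$. A state is a pair $(i,z)$, with charge $i\in\{0,1\}$ and counter $z\in\{0,\dots,n-1\}$. The actions are $a=0$ (run) and $a=1$ (recharge), and the reward is $i(1-a)$. The counter moves to $z^+=(z+a)\bmod n$. The next charge is $1$ with probability
$$p(z,a)=\frac14+\frac a2+\frac{z-\gamma z^+}{4n}.$$
Note that $0<p(z,0)<\frac12<p(z,1)<1$.

Let $\mathcal M'$ have states $i\in\{0,1\}$, reward $i(1-a)$, and $P'(i,a,1)=\frac14+\frac a2$. Forgetting the counter is a pure shaped homomorphism, with $\varphi=0$ and $\psi_1=-\psi_0=z/(4n)$.

In $\mathcal M'$, the policy $a=1-i$ has value difference $d=V'(1)-V'(0)$ satisfying $d=1-\gamma d/2$. So $d=2/(2+\gamma)$. The other action has advantage $-\gamma d/2$ at state $0$ and $-d$ at state $1$. Both are negative, so the policy is optimal. They are unequal, so the one-block partition is not stable. Hence $\mathcal M_{\min}$ has exactly two states, and the coarsest stable partition of $S$ is by charge.

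We now compare this with earlier reductions.

*Value-preserving aggregation.* Theorem 1 gives
$$V^\star(i,z)=V'^\star(i)+\frac{\gamma d\,z}{4n}.$$
These $2n$ numbers are distinct. No aggregation that preserves optimal values merges any two states.

*Homomorphisms after reward shaping.* Shape the reward by any potential, and then apply an ordinary homomorphism. The result is a shaped homomorphism of $\mathcal M$, so by Theorems 3 and 5 merged states have equal charge. The charged states thus form a union of blocks. Merged states must then agree on the least probability of entering this union, which is $p(z,0)=\frac14+(1-\gamma)z/(4n)$. So they have equal counters, and no states are merged. No actions are merged either, because the two actions at a state have different transition vectors.

*Equivalent kernels* [1]. Suppose that a kernel $\tilde P$ has the same optimal actions as $P$ for every reward. Theorem 2 gives $DL=\tilde D$ for some $L$, and $L1=1$ because $D$ is injective. For each state $t$ we have $DL1_t=1_t-\gamma\tilde P1_t\le1_t$.

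The two actions lead to different counters, so every state has an action that avoids $t$ at the next step. On these actions $D1_t=1_t$. Applying (1) to the MDP restricted to them gives $L1_t\le1_t$. Summing over $t$ forces $L=I$, and so $\tilde P=P$. With the previous paragraph, this shows that no sequence of reward shapings, equivalent changes of kernel and ordinary homomorphisms removes a single state.

*Linear encodings.* For each value of $z^+$, two linearly independent transition vectors are supported on the two states with that counter. The transition vectors thus have rank $2n$, and the row-space condition of [20] requires $2n$ abstract states.

Likewise, suppose that a subspace contains the reward vector of action $0$ and is invariant under both transition matrices. It then contains $p(\cdot,0)$ and all its cyclic shifts. This function has no vanishing Fourier coefficient, since its mean is positive and $\sum_z z\omega^z=n/(\omega-1)$ for each $n$th root of unity $\omega\ne1$. So the subspace has dimension at least $n$.

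## 7 Special forms and a relaxation

One may want each action to have a single image, as in [15]. Let $\Sigma_F(s)=\{\sigma_F(s,a):a\in A_s\}$, and call $F$ *purely stable* if $\Sigma_F$ is constant on each block.

**Theorem 7:** The state partitions of pure shaped homomorphisms are exactly the purely stable partitions. Theorem 5 holds for pure maps and purely stable partitions, if the algorithm compares $\Sigma$ in place of $K$ and the quotient keeps all signatures as actions.

**Proof:** A purely stable partition is stable. The proof of Theorem 4 applies with all signatures as actions, and sending each action to its signature gives a pure map. Conversely, for a pure shaped homomorphism, Lemma 4 gives $\Sigma_F(s)=\Sigma'_{F'}(f(s))$. Taking $F'$ to consist of singletons shows that the state partition is purely stable.

The linear map of Lemma 3 takes $\Sigma_F(s)$ onto $\Sigma_G(s)$. So Lemmas 3 and 4 hold for $\Sigma$ in the pure setting, and the proof of Theorem 5 carries over. □

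When every choice is binary, the coarsest stable partition can be found without any optimization.

**Theorem 8:** If $|A_s|\le2$ for all $s$, then $G^\star$ can be computed with $O(|S|^3\log|S|)$ arithmetic operations and comparisons, independently of $\gamma$.

**Proof:** Let $\pi$ be the uniform policy. Run the refinement with the signatures
$$\sigma^\pi_F=\big(R-DV^\pi[R],\ (DV^\pi[1_C])_{C\in F}\big)$$
and their convex hulls $K^\pi_F$.

Suppose that it stops at $F$. The functions $V^\pi[1_C]$ are linearly independent, because policy evaluation is an invertible linear map on $\mathbb R^S$. Put $X=\lambda V^\pi[R]+\operatorname{span}\{V^\pi[1_C]\}$. Since $K^\pi_F$ is constant on blocks, so is $\max(\lambda R-Dv)$ for every $v\in X$. Lemma 2 gives (9), so $F$ is stable.

Now let $F$ be any stable partition refining the current partition $G_i$. Each $K_F(s)$ is a point, or a segment whose endpoints are the two signatures at $s$. Hence $\pi$ is a lift of the uniform policy of $\mathcal M/F$. By Theorem 2, (4) and (5), every coordinate of $\sigma^\pi_{G_i}$ has the form $Hy$. Thus $K^\pi_{G_i}$ is constant on the blocks of $F$. As in Theorem 5, the output is $G^\star$.

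One matrix inversion serves all the evaluations. Each of at most $2|S|$ blocks then costs $O(|S|^2)$ operations. Each of at most $|S|$ rounds sorts $|S|$ lists of length $O(|S|)$. □

Finally, condition (9) allows the reward to be rescaled, and even negated. If the scale is fixed, actions that are dominated for every bonus can be ignored, and more states may merge. Put $K^\downarrow_F(s)=K_F(s)-\{(t,0):t\ge0\}$.

**Theorem 9:** For a partition $F$ with $k$ blocks, the following are equivalent.

(a) There are an MDP $\mathcal M'$ on the blocks of $F$, a function $\varphi$ and a stochastic matrix $L$ with $V^\star[R+u]=\varphi+LV'^\star[R'+u]$ for all $u\in\mathbb R^F$.

(b) The functions $V^\star[R+u]$, $u\in\mathbb R^F$, lie in an affine subspace of dimension at most $k$.

(c) $K^\downarrow_F$ is constant on each block.

Every partition has a unique coarsest refinement with these properties, computable in polynomial time for rational data.

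**Proof:** Clearly (a) implies (b). Under (b), write the subspace as $V^\star[R]+\mathcal V$. For any union $B$ of blocks, $(V^\star[R-t1_B]-V^\star[R])/t$ lies in $\mathcal V$ and tends to $-m_B$ as $t\to\infty$. By Lemma 1, $\mathcal V=\mathcal V_F$, and this space contains every such $m_B$.

By Lemma 2, (b) is therefore equivalent to (8) being constant on blocks for $\lambda=1$ and all $x$. By homogeneity and continuity, this is the same as for all $\lambda\ge0$, which is (c).

Assume (b) and (c). Taking $B=S$ gives $1\in\mathcal V_F$, so $c$ and $L$ are defined as in Theorem 4. Define $\mathcal M'$ by (10), using as the actions at $C$ the signatures of one chosen state of $C$. It is an MDP by the same argument. For $s\in C$ and any $v'$, (c) gives
$$\max\big(R-D(V^\star[R]+Lv')\big)(s)=\max(R'-D'v')(C).$$
Adding $u$ and taking $v'=V'^\star[R'+u]$ proves (a).

Since $m_B\in\mathcal V_F$ for unions $B$ of blocks, the linear map of Lemma 3 exists for every coarser $G$. It fixes the direction $(1,0)$, so it takes $K^\downarrow_F(s)$ onto $K^\downarrow_G(s)$. Parts 1 and 3 of Theorem 5 now follow as before, with the sets $K^\downarrow$ compared by linear programming. □

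The one-block partition always satisfies (b). Theorem 9 is thus of interest when a starting partition specifies which bonuses are to vary.

## 8 Discussion

Theorem 1 replaces equality of optimal values by an affine relation. Theorems 3 and 4 identify exactly which partitions admit that relation. Theorem 5 shows that this larger class still has a canonical smallest image that can be found in polynomial time. That image is never larger than the minimal image of [15], and Section 6 shows that the ratio of their sizes is unbounded.

The results have two limitations. First, the general algorithm solves the original MDP along the way, so it does not speed up the solution of a single task. What it provides is a smallest model that then solves every task $\lambda R+Hr$ exactly. Second, the quotient and the map $h$ suffice for acting optimally, but recovering numerical values also needs $\varphi$ and $L$, which have a row for each original state. At the extreme, a Markov chain involves no decisions and reduces to one state.

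We have treated only finite discounted models given explicitly. Factored representations, the average reward criterion, and minimization with approximately equal signatures remain open.
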